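# Parameter-Robust Solvers for a Stabilized Discretization of the Poroelastic Equations in Floating-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust preconditioners for Biot's model bound the number of iterations in exact arithmetic, but not the number of digits that the computation needs. We give a randomized solver for which both the work and the precision are independent of the physical parameters. It applies to one time step of the bubble-stabilized P1-RT0-P0 scheme with reduced quadrature, on shape-regular meshes of a fixed domain. The shear modulus is constant and the permeability has bounded anisotropy. Otherwise, the coefficients may jump arbitrarily between cells. The scheme without reduced quadrature is covered for bounded $\lambda/\mu$.

For problem size $N$ and unit roundoff $\delta$, the solver uses $N\operatorname{polylog}(N/\delta)$ operations and returns displacements, strains, pressures, pressure jumps, and fluxes. Their error in a weighted energy norm exceeds the worst-case effect of rounding the load vector by at most a factor $\operatorname{polylog}(N/\delta)$. This holds in the standard rounding model without overflow or underflow, whenever that factor is at most $1/\delta$. The main step is a theorem for arbitrary connected weighted graphs: their gradients have a well-conditioned frame that can be applied by a nearly linear number of plane rotations. The logarithmic exponents are large, and the results are theoretical.

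## 1. Introduction

We consider Biot's quasi-static model of a saturated, linearly elastic porous medium:

$$
\begin{aligned}
-\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I-\alpha pI\big)&=\rho g,\\
K^{-1}w+\nabla p&=\rho_f g,\\
\partial_t\big(M^{-1}p+\alpha\operatorname{div}u\big)+\operatorname{div}w&=f .
\end{aligned}
$$

The unknowns are the displacement $u$, the pore pressure $p$, and the Darcy velocity $w$. The coefficients are the Lamé moduli $\lambda$ and $\mu$, the Biot–Willis coefficient $\alpha$, the storage coefficient $M^{-1}$, and the permeability $K$, divided by the fluid viscosity.

These coefficients span many orders of magnitude, which has motivated methods whose behavior does not depend on them. Rodrigo et al. [2] stabilized the P1-RT0-P0 scheme with face bubbles. Adler, Gaspar, Hu, Ohm, Rodrigo, and Zikatanov [1] constructed block preconditioners for it with parameter-independent convergence rates, and a reduced-quadrature variant was studied in [3]. Robust preconditioners for other formulations appear in [4–7].

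Those bounds assume exact arithmetic. Yet [1] observes that its own Darcy block is numerically close to singular for large time steps. The difficulty is visible with two pressure unknowns joined by a highly permeable link:

$$
L=\begin{pmatrix}1+k&-k\\-k&k\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad L^{-1}b=\begin{pmatrix}1\\1+1/k\end{pmatrix}.
$$

Take binary arithmetic with unit roundoff $\delta\le1/4$, and let $k=4/\delta$. Then $L$ rounds to a singular matrix. Moreover, floating-point numbers in $[1/2,2]$ are multiples of $\delta$, so every floating-point vector has error at least $\sqrt\delta/2$ in the norm $(x_1^2+k(x_2-x_1)^2)^{1/2}$. To reach accuracy near $\delta$, a solver must avoid the assembled matrix and return differences as well as values.

Earlier work addresses parts of this problem. For scalar diffusion, Vavasis [8] obtained coefficient-independent error bounds, and subtraction-free elimination [9] is also insensitive to the coefficients. These methods have no nearly linear cost bound. Graph Laplacians can be solved in nearly linear time [10, 11], but the precision or bit-complexity bounds of [10–12] depend on the condition number or on the range of the weights. Contracting heavy edges reduces the problem to condition numbers polynomial in its size [13]. For moderate coefficients, Bachmayr and Kazeev [14] remove the ill-conditioning due to the mesh by merging the gradient with a multilevel preconditioner.

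In this work, we remove the dependence on the coefficients and reduce the dependence on the problem size to logarithms, at nearly linear cost. Under the assumptions of Section 2, Theorem 4.7 reaches accuracy $\epsilon$, relative to a norm of the absolute load vector, with

$$
\log_2(1/\epsilon)+O(\log\log(N/\epsilon))
$$

mantissa bits. To our knowledge, this is new even for scalar diffusion with arbitrary coefficients and for graph Laplacians.

We use the merged gradient of [14] and the elimination scheme of Kyng, Lee, Peng, Sachdeva, and Spielman [15]. The treatment of widely varying weights follows Spielman and Teng [16], and transferring edge vectors through expanders goes back to the flow sparsifiers of [17]. The rules for composing rotations come from quantum linear algebra [18]. The new point is that the entire elimination can be carried out on edge vectors, by maps whose norms are close to one even on vectors that are not gradients. This matters because rounding errors are not gradients.

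Section 2 gives the discretization and the arithmetic model, and Section 3 proves well-posedness in a graph norm. Section 4 presents the preconditioner and the solver, and Section 5 concludes. Two technical proofs are given in the appendices.

## 2. Three-Field Formulation and its Discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a fixed bounded, connected Lipschitz polyhedron. As in [1], its boundary has two parts of positive measure. On $\Gamma_c$, we have $u=0$ and $w\cdot n=0$. On $\Gamma_t$, the traction and pressure are prescribed. The simplicial mesh is conforming, is shape regular, and resolves this splitting. It need not be quasi-uniform.

**Assumption 2.1.** The shear modulus $\mu>0$ and time step $\tau>0$ are constants. The coefficients $\lambda\ge0$, $\alpha>0$, $M^{-1}\ge0$, and $K$ are constant on each cell $T$. Each $K_T$ is symmetric positive definite with condition number at most $\varkappa$.

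No relation between values on different cells is assumed. Constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, the boundary splitting, the shape regularity, and $\varkappa$.

Let $\mathcal F$ be the set of faces not contained in $\Gamma_c$. We use the following spaces:

- $V_h$ consists of the continuous piecewise linear fields vanishing on $\Gamma_c$, enriched by one normal bubble for each $e\in\mathcal F$.
- $Q_h$ consists of the piecewise constants, with $L^2$ projection $\Pi_0$.
- $W_h$ is the lowest-order Raviart–Thomas space, with unknowns $w_e=\int_e w\cdot n_e$, $e\in\mathcal F$.

A backward Euler step seeks $(u,p,w)\in V_h\times Q_h\times W_h$ such that, for all test functions,

$$
\begin{aligned}
a(u,v)-(\alpha p,\operatorname{div}v)&=b_u(v),\\
(M^{-1}p,q)+(\alpha\operatorname{div}u,q)+\tau(\operatorname{div}w,q)&=b_p(q),\\
\tau(K^{-1}w,r)-\tau(p,\operatorname{div}r)&=b_w(r).
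\end{aligned}\tag{2.1}
$$

Here $a$ is the reduced-quadrature form of [3],

$$
a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+(\lambda\Pi_0\operatorname{div}u,\Pi_0\operatorname{div}v).
$$

The load vector $b$ lists the values of the right-hand sides on the basis functions.

**Remark 2.2.** The full bubble system of [1] omits $\Pi_0$. The bubble-eliminated system also replaces the bubble block $A_{bb}$ by $(d+1)\operatorname{diag}(A_{bb})$ before condensation. Each change adds to $a$ a local, positive semidefinite form in the bubble coefficients, with entries $O((\mu+\max\lambda)h_T^{d-2})$. The proofs below therefore cover both schemes, with constants that also depend on $\max\lambda/\mu$.

**Arithmetic model.** The vertex coordinates, coefficients, time step, and loads are binary floating-point numbers. Each of $+,-,\times,/,\sqrt{\ }$ commits an arbitrary relative error of at most $\delta$. Overflow and underflow are excluded. Comparisons, extraction of exponents, and scaling by powers of two are exact. Long sums are formed pairwise. Indexing, random choices, and algorithms on unweighted graphs use ordinary word operations, which are included in the operation counts.

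## 3. Well-Posedness

A *network* $G$ is a connected multigraph with positive edge weights $c_e$ and a distinguished ground vertex. A potential $x$ vanishes at the ground. After orienting the edges, define

$$
(\nabla_Gx)_e=\sqrt{c_e}\,(x_{e^+}-x_{e^-}),\qquad L_G=\nabla_G^T\nabla_G .
$$

Then $L_G$ is positive definite and $\|x\|_{L_G}=\|\nabla_Gx\|$. Unmarked norms are Euclidean, spectral, or $L^2$, as appropriate. We write $|b|$ for the entrywise absolute value.

Following [4, 6], we introduce a total pressure. Set

$$
\bar\lambda=\lambda+\mu/d,\qquad \beta=\alpha^2/\bar\lambda+M^{-1},\qquad \xi=\alpha p-\bar\lambda\,\Pi_0\operatorname{div}u,
$$

and let $a_0(u,v)=a(u,v)-(\bar\lambda\Pi_0\operatorname{div}u,\Pi_0\operatorname{div}v)$. Then $a_0(u,u)\ge\mu\|\varepsilon(u)\|^2$. For $x=(u,\xi,p,w)$ and $y=(v,\psi,q,r)$, define

$$
\begin{aligned}
y^T\mathcal Ax={}&a_0(u,v)-(\xi,\operatorname{div}v)+(\operatorname{div}u,\psi)+\big(\bar\lambda^{-1}(\xi-\alpha p),\psi-\alpha q\big)\\
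&+(M^{-1}p,q)+\tau(\operatorname{div}w,q)-\tau(p,\operatorname{div}r)+\tau(K^{-1}w,r).
\end{aligned}
$$

System (2.1) is equivalent to $\mathcal Ax=b$, with zero loads in the new equations.

Next, we build a network whose vertices are the scalar unknowns. Displacement values on $\overline{\Gamma}_c$ are identified with the ground. With $\rho_e=\sum_{T\supset e}h_T^{2-d}/\operatorname{tr}K_T$, the edges are as follows.

| Edge | Weight |
|---|---|
| two vertices of $T$, for each $T$ and displacement component | $\mu h_T^{d-2}$ |
| a vertex of $T$ to ground, for each $T$ and component | $\mu h_T^{d}$ |
| the bubble coefficient of $e$ to ground | $\mu h_e^{d-2}$ |
| $\xi_T$ to ground | $\lvert T\rvert/\mu$ |
| $p_T$ to ground | $\beta_T\lvert T\rvert$ |
| the pressures on the two sides of $e\in\mathcal F$ (ground beyond $\Gamma_t$) | $\tau/\rho_e$ |
| $w_e$ to ground | $\tau\rho_e$ |

Call this network $G$ and write $L=L_G$. Its number of edges, $N$, is comparable to the number of cells. Scaling on each cell gives

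$$
\|x\|_L^2\simeq\mu\|u\|_{H^1}^2+\mu^{-1}\|\xi\|^2+\|\beta^{1/2}p\|^2+\sum_{e\in\mathcal F}\frac{\tau}{\rho_e}[p]_e^2+\tau\|K^{-1/2}w\|^2. \tag{3.1}
$$

Unlike the norm in [1], this norm contains the pressure jumps in place of $\operatorname{div}w$.

We call $\nabla_Gx$ the *state*. It lists, with weights, all the unknowns, the displacement differences that determine the strain, and the pressure jumps. It is the output of our solver.

**Theorem 3.1.** Under Assumption 2.1, there are a matrix $\mathcal C$ with $\mathcal A=\nabla_G^T\mathcal C\nabla_G$ and a constant $\Lambda\lesssim1$ such that, for $\Lambda\delta\le1/2$:

- **(H1)** the weights are computed in $O(N)$ operations with relative error at most $\Lambda\delta$;
- **(H2)** $\mathcal C$ has at most $\Lambda$ nonzero entries in each row and column, each of modulus at most $\Lambda$, and they are computed in $O(N)$ operations with absolute error at most $\Lambda\delta$;
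- **(H3)** $\|\mathcal Ax\|_{L^{-1}}\ge\Lambda^{-1}\|x\|_L$ for all $x$.

*Proof.* Coordinate differences have relative error at most $\delta$. By shape regularity, diameters and volumes then have relative error $O(\delta)$, and the scaled element matrices have absolute error $O(\delta)$. The same holds for the inverse of $K_T/\operatorname{tr}K_T$. The weights involve only sums, products, and quotients of nonnegative quantities. This proves (H1).

On a cell $T$, the field $(\mu|T|)^{1/2}\nabla u$ is a combination of boundedly many state entries, with bounded coefficients that depend only on the shape of $T$. Thus $a_0$ and $(\xi,\operatorname{div}v)$ contribute bounded entries to $\mathcal C$. In the scaled variables $(|T|/\mu)^{1/2}\xi_T$ and $(\beta_T|T|)^{1/2}p_T$, the two pressure mass terms have the matrix

$$
\begin{pmatrix}\mu/\bar\lambda&-\omega\\-\omega&1\end{pmatrix},\qquad \omega=\frac{\alpha\sqrt\mu}{\bar\lambda\sqrt\beta}\le\sqrt{\mu/\bar\lambda}\le\sqrt d .
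$$

The Darcy coupling contributes entries $\pm1$, because

$$
\tau(p,\operatorname{div}r)=\sum_e\big(\sqrt{\tau/\rho_e}\,[p]_e\big)\big(\sqrt{\tau\rho_e}\,r_e\big).
$$

The Darcy mass matrix of $T$ contributes entries of size $O\big(h_T^{2-d}/(\operatorname{tr}K_T\sqrt{\rho_e\rho_{e'}})\big)=O(1)$. None of the coefficient factors involves subtraction, so (H2) follows.

For (H3), let $R=\|\mathcal Ax\|_{L^{-1}}$. Testing with $x$ gives

$$
E^2:=a_0(u,u)+\|\bar\lambda^{-1/2}(\xi-\alpha p)\|^2+\|M^{-1/2}p\|^2+\tau\|K^{-1/2}w\|^2\le R\|x\|_L .
$$

Korn's inequality yields $\mu^{1/2}\|u\|_{H^1}\lesssim E$. Testing with $(v,0,0,0)$ and using the Stokes stability of $V_h\times Q_h$ [2, 19], we get $\mu^{-1/2}\|\xi\|\lesssim R+E$. Since $\bar\lambda\ge\mu/d$, it follows that $\|\beta^{1/2}p\|\lesssim R+E$. Finally, testing with $(0,0,0,r)$, where $r_e=[p]_e/\rho_e$, bounds the jump term in (3.1) by a multiple of $(R+E)^2$. Hence $\|x\|_L\lesssim R+(R\|x\|_L)^{1/2}$, which gives (H3). ∎

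## 4. Preconditioners in Floating-Point Arithmetic

From now on, $G$ is any network with $N\ge2$ edges, $L=L_G$, and $\ell=\log_2(N/\delta)$. We write "polylog" for a quantity bounded by $C\ell^c$, where $c$ is absolute and $C$ depends at most on $\Lambda$. We assume throughout that

$$
C_0\,\ell^{c_0}\delta\le1, \tag{4.1}
$$

for sufficiently large constants of the same kind.

### 4.1. Products of Rotations

A *layer* is an orthogonal matrix that, after permuting rows and columns, is block diagonal with blocks of order one or two. Up to signs and permutations, it is a set of disjoint plane rotations.

**Definition 4.1.** A matrix $X$ is *fast with scale* $a>0$ if, in $N\operatorname{polylog}$ operations, we construct a product $U$ of polylog many layers of order $N\operatorname{polylog}$, and a submatrix $A$ of $U$, such that

$$
\|X/a-A\|\le\delta\operatorname{polylog}.
$$

The entries of the layers are stored with absolute error $\delta\operatorname{polylog}$, and $a$ with relative error $\delta\operatorname{polylog}$.

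**Lemma 4.2.** If $X$ is fast with scale $a$, then $Xz$ can be computed in $N\operatorname{polylog}$ operations with error at most $a\,\delta\operatorname{polylog}\|z\|$.

*Proof.* Pad $z$ with zeros, apply the stored layers, select the output coordinates, and multiply by $a$. A layer has at most two entries in each row and column, so applying it commits a normwise relative error $\delta\operatorname{polylog}$. The exact layers preserve norms. By (4.1), the errors of the polylog many layers therefore add, up to a factor of two. ∎

**Lemma 4.3.** The following rules hold for matrices of order at most $N\operatorname{polylog}$.

- **(a)** Transposes of fast matrices are fast. So are products of polylog many, with the product of the scales, and direct sums of polylog many with a common scale. A scale $a$ may be increased, and the matrix may be perturbed by $a\,\delta\operatorname{polylog}$ in norm.
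- **(b)** A convex combination of polylog many fast matrices with scale $a$, with coefficients known to within $\delta\operatorname{polylog}$, is fast with scale $a$.
- **(c)** A floating-point matrix with at most $r\le\operatorname{polylog}$ nonzeros per row and column norms at most $\sigma$ is fast with scale $2r\sigma$.
- **(d)** If $X$ is fast with scale $a$, then $I-X^TX/a^2$ is fast with scale one.
- **(e)** If $X$ is fast with scale $a$ and its nonzero singular values are at least $a/\operatorname{polylog}$, then its pseudoinverse $X^+$ is fast with scale $\operatorname{polylog}/a$.
- **(f)** If $X$ is fast with polylog scale and $\|X\|\le1-\eta$, where $0<1/\eta\le\operatorname{polylog}$, then $X$ is fast with scale one.

These are real versions of the block-encoding rules in [18]. Appendix A proves them in our arithmetic model. We nest the rules only to a fixed depth, so all final exponents are absolute.

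### 4.2. Graph Laplacians

The following theorem is the main technical result. It assumes nothing about the structure of the network or the range of its weights.

**Theorem 4.4.** Assume (H1) and (4.1). A randomized algorithm with $N\operatorname{polylog}$ operations constructs, with probability at least $1-1/N$, a rectangular matrix $S$ in factored form such that:

1. $\tfrac12L^{-1}\preceq SS^T\preceq2L^{-1}$;
2. $S$ is a product of polylog many entrywise nonnegative matrices, each with $N\operatorname{polylog}$ nonzeros stored with relative error $\delta\operatorname{polylog}$;
3. $Z=\nabla_GS$ is fast with scale two.

The proof is in Appendix B. Property 1 says that $SS^T$ is a norm-equivalent preconditioner. Property 2 makes the product $S^Tb$ accurate. Property 3 allows us to compute $\nabla_GSy$ without forming $Sy$ and subtracting its nearly equal entries.

**Corollary 4.5.** Under the hypotheses of Theorem 4.4, and with the same probability, the orthogonal projection onto $\ker\nabla_G^T$ is fast with scale one.

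*Proof.* The matrix $Z$ has the same range as $\nabla_G$, and the nonzero eigenvalues of $ZZ^T/4$ lie in $[1/8,1/2]$. Thus $(I-ZZ^T/4)^j$ is within $(7/8)^j$ of the projection. Take $j=O(\ell)$ and use rules (d) and (a). ∎

In other words, the discrete Helmholtz decomposition on any network can be computed by a nearly linear number of plane rotations.

### 4.3. The Solver

**Theorem 4.6.** Let $\mathcal A=\nabla_G^T\mathcal C\nabla_G$ satisfy (H1)–(H3) with a given $\Lambda$, and assume (4.1). There is a randomized setup with $N\operatorname{polylog}$ operations that succeeds with probability at least $1-1/N$. It produces a fixed sequence of $N\operatorname{polylog}$ additions and multiplications by stored numbers. For every floating-point vector $b$, this sequence returns $\hat g$ with

$$
\|\hat g-\nabla_G\mathcal A^{-1}b\|\le\delta\operatorname{polylog}\,\big\||b|\big\|_{L^{-1}}. \tag{4.2}
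$$

Moreover,

$$
\delta\,\big\||b|\big\|_{L^{-1}}\le\Lambda^2\max_{|\Delta b|\le\delta|b|}\|\mathcal A^{-1}\Delta b\|_L . \tag{4.3}
$$

Thus the error is within a polylog factor of what rounding the loads alone can cause.

*Proof.* Take $S$ and $Z$ from Theorem 4.4, and set $\mathcal M=Z^T\mathcal CZ=S^T\mathcal AS$. The matrix $T=L^{1/2}S$ has full row rank and satisfies $\frac12I\preceq TT^T\preceq2I$. Since

$$
\mathcal M=T^T(L^{-1/2}\mathcal AL^{-1/2})T,
$$

the range of $\mathcal M$ is that of $S^T$. By (H3), its nonzero singular values are at least $1/(2\Lambda)$.

Therefore $y=\mathcal M^+S^Tb$ solves $S^T\mathcal ASy=S^Tb$. Since $S^T$ is injective, $Sy=\mathcal A^{-1}b$, and

$$
\nabla_G\mathcal A^{-1}b=(Z\mathcal M^+)(S^Tb).
$$

By (H2) and rules (c) and (a), both $\mathcal C$ and $\mathcal M$ are fast with bounded scale. By rules (e) and (a), $Z\mathcal M^+$ is fast with polylog scale.

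Compute $z=S^Tb$ factor by factor. Since the factors are nonnegative, the result satisfies

$$
|\hat z-z|\le\delta\operatorname{polylog}\,S^T|b|,\qquad |z|\le S^T|b|.
$$

Property 1 gives $\|S^T|b|\|\le\sqrt2\,\||b|\|_{L^{-1}}$. Applying Lemma 4.2 to $Z\mathcal M^+$ and $\hat z$ proves (4.2).

For (4.3), take $\Delta b=\delta|b|$ and use $\|\mathcal Ax\|_{L^{-1}}\le\|\mathcal C\|\,\|x\|_L\le\Lambda^2\|x\|_L$. ∎

**Theorem 4.7.** Consider (2.1) in the setting of Section 2, under Assumption 2.1. There are an absolute exponent $c$ and a constant $C\lesssim1$ with the following property. If $C\ell^c\delta\le1$, then a randomized algorithm with at most $CN\ell^c$ operations returns, with probability at least $1-1/N$, a state $\hat g$ such that

$$
\|\hat g-\nabla_Gx\|\le C\ell^c\delta\,\big\||b|\big\|_{L^{-1}},
$$

where $x$ is the exact discrete solution.

Suppose, in addition, that the cell loads have one sign and that each Cartesian component of the vertex loads has one sign. Then the error bound is relative:

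$$
\|\hat g-\nabla_Gx\|\le C\ell^c\delta\,\|\nabla_Gx\|.
$$

The same statements hold for the two schemes of [1], with $C$ depending also on $\max\lambda/\mu$.

*Proof.* The first bound follows from Theorems 3.1 and 4.6. The matrix $L$ is block diagonal, with one block for each component of the linear displacement, one for $p$, and scalar blocks for all other unknowns. The sign condition therefore gives $\||b|\|_{L^{-1}}=\|b\|_{L^{-1}}\le\Lambda^2\|x\|_L$. The last statement follows from Remark 2.2. ∎

For $0<\epsilon\le1/2$, the inequality $C\ell^c\delta\le\epsilon$ holds with $\log_2(1/\delta)=\log_2(1/\epsilon)+O(\log\log(N/\epsilon))$. This is the mantissa length stated in the introduction. It does not depend on the time step, the coefficient jumps, or the size of the smallest cell.

**Remark 4.8.** The weighted volumetric strain $\bar\lambda^{1/2}\Pi_0\operatorname{div}u=\bar\lambda^{-1/2}(\alpha p-\xi)$ is a bounded combination of the two weighted pressures in (3.1). It is therefore obtained with the same $L^2$ accuracy, uniformly as $\lambda\to\infty$ in (2.1).

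## 5. Conclusions

Under Assumption 2.1, the reduced-quadrature stabilized Biot system can be solved in nearly linear time at a precision that does not depend on the physical parameters. In the norm (3.1), the error is within logarithmic factors of the sensitivity to rounding the loads. The method applies to any system satisfying (H1)–(H3), including every grounded graph Laplacian given by its weights.

The logarithmic exponents are large, and we do not claim that the construction is competitive in practice. The guarantee is normwise, so it does not give relative accuracy for each individual flux. Reducing the exponents for mesh-based graphs, and obtaining local error bounds, are natural next steps.

## Appendix A. Proof of Lemma 4.3

**(a)** Transposition reverses and transposes the layers. For a product, give each factor its own block of coordinates, and move the outputs of one factor to the inputs of the next by a permutation. The resulting submatrix is the product of the given submatrices. These are contractions, so the errors add, up to a factor of two. For a direct sum, place the layers side by side.

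To increase the scale, multiply by $\theta I$ for a floating-point number $0<\theta\le1$. This is a submatrix of one layer, with cosine $\theta$ and sine $\sqrt{(1-\theta)(1+\theta)}$. The perturbation claim follows from the definition.

**(b), (c)** Let $v\ne0$ be a floating-point vector. Place its nonzero entries at the leaves of a balanced binary tree. At each node, use the rotation whose cosine and sine are the norms of the two subtrees divided by their joint norm. This expresses $v/\|v\|$ as a column of a product of $O(\ell)$ layers. Their entries are computed without subtraction, with error $O(\ell\delta)$. Columns with disjoint supports can be treated simultaneously.

In particular, for convex coefficients $\theta_j$, the isometry $V$ obtained by stacking the blocks $\sqrt{\theta_j}I$ is fast with scale one. Here we normalize the computed coefficients, which changes the combination by an admissible amount. Rule (b) follows from $\sum_j\theta_jX_j=V^T(\bigoplus_jX_j)V$, with copies of $V$ of the appropriate sizes.

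For (c), split the matrix into $r$ matrices with at most one nonzero per row. In each, the columns have disjoint supports. Divide each column $v$ by $2\sigma$, and extend it to a unit vector by placing $(1-\|v\|^2/4\sigma^2)^{1/2}$ in a new, discarded row. Each summand is then fast with scale $2\sigma$. Average them by (b).

**(d)** Let $A'$ consist of the remaining rows of those columns of $U$ that define $A$. Then $I-A^TA=A'^TA'$, and (a) applies.

**(e)** Let $A_0=X/a$, with nonzero singular values at least $1/\kappa$, where $2\le\kappa\le\operatorname{polylog}$. Then

$$
aX^+=\sum_{j\ge0}(I-A_0^TA_0)^jA_0^T .
$$

After $J=\lceil\kappa^2\ln(\kappa/\delta)\rceil$ terms, the remainder has norm at most $\kappa e^{-J/\kappa^2}\le\delta$. Each term is fast with scale one by (d) and (a). By (b), $X^+$ is fast with scale $J/a$.

**(f)** Increase the scale to $a=1/\sin(\pi/2k)$, with $k\le\operatorname{polylog}$ odd. By (4.1), $\|aA\|\le1-\eta/2$. Write a singular value decomposition as $A=\sum_i\sin\vartheta_i\,l_ir_i^T$. Concavity of the sine gives $k\vartheta_i\le(1-\eta/2)\pi/2$.

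Let $R_{\rm in}$ and $R_{\rm out}$ be the diagonal sign matrices that equal $+1$ exactly on the columns and on the rows defining $A$, respectively. The plane spanned by $r_i$ and $U^Tl_i$ is invariant under $R_{\rm in}$ and $U^TR_{\rm out}U$. These act on it as the reflections fixing $r_i$ and $U^Tl_i$, which meet at the angle $\pi/2-\vartheta_i$. Vectors in $\ker A$ are common eigenvectors of the two reflections. Hence the corresponding submatrix of

$$
(-1)^{(k-1)/2}\,U\,(R_{\rm in}U^TR_{\rm out}U)^{(k-1)/2}
$$

is $B=\sum_i\sin(k\vartheta_i)\,l_ir_i^T$. Thus $B$ is fast with scale one, and $\|B\|\le\cos(\pi\eta/4)$.

The function $F(t)=a\sin(k^{-1}\arcsin t)$ solves $(1-t^2)F''-tF'+k^{-2}F=0$. Consequently, $F(t)=\sum_{j\ge0}\theta_jt^{2j+1}$, where

$$
\theta_0=\frac ak,\qquad \theta_{j+1}=\frac{(2j+1)^2-k^{-2}}{(2j+2)(2j+3)}\,\theta_j .
$$

These coefficients are nonnegative and sum to $F(1)=1$. Since $F(\sin k\vartheta_i)=a\sin\vartheta_i$, we have

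$$
aA=\sum_{j\ge0}\theta_j\,B(B^TB)^j .
$$

Truncate at $J=O(\eta^{-2}\ell)$ and assign the remaining weight to the last term. The error is at most $2\|B\|^{2J+1}\le\delta$. The recurrence gives the coefficients to within $\delta\operatorname{polylog}$. Rules (a) and (b), together with $\|X-aA\|\le\delta\operatorname{polylog}$, complete the proof. ∎

## Appendix B. Proof of Theorem 4.4

We reduce $G$ to the ground vertex in at most $s_0=O(\ell^2)$ steps, and set $\eta=1/(20s_0)$. Every intermediate network has $N\operatorname{polylog}$ edges, and hence at most $2^\ell$ by (4.1).

**Definition B.1.** A *reduction* from a network $G$ to a network $H$ is a pair $(S,Y)$ such that, for some $k\ge0$,

$$
\nabla_GS=Y(I_k\oplus\nabla_H),\qquad\|Y\|\le1+\eta, \tag{B.1}
$$

and every potential $x$ on $G$ can be written as

$$
x=S(y,z),\qquad\|y\|^2+\|\nabla_Hz\|^2\le(1+\eta)\|\nabla_Gx\|^2. \tag{B.2}
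$$

We also require that $Y$ be fast with polylog scale, and that $S$ be nonnegative, with $N\operatorname{polylog}$ nonzeros stored with relative error $\delta\operatorname{polylog}$.

**Lemma B.2.** Each of the following operations gives a reduction. In 2–4, the weights of $G$ are floating-point numbers. In 3–4, $G$ has no loops and $F$ is a set of non-ground vertices.

1. *Perturbation.* Change weights or endpoints so that $\|(\nabla_G-\nabla_H)x\|\le\delta\operatorname{polylog}\|\nabla_Gx\|$ for all $x$.
2. *Merging.* Delete loops and merge parallel edges by adding their weights.
3. *Doubling.* Add a copy $v'$ of each $v\in F$. Replace an edge $av$, with $a\notin F$ and $v\in F$, by $av$ and $av'$. Replace an edge $vw$ inside $F$ by $vw'$ and $v'w$. Each replacement has half the original weight.
4. *Elimination.* Suppose that $F$ is independent and its vertices have polylog degree. Replace each star at $v\in F$, with weights $c_i$ and sum $d_v$, by the clique with weights $c_ic_j/d_v$, $i<j$.

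*Proof.* For 1, take $S=I$ and $Y=I+(\nabla_G-\nabla_H)\nabla_H^+$. Then $\|Y-I\|\le\delta\operatorname{polylog}$, and all requirements follow from (4.1).

For 2, take $S=I$. The matrix $Y$ sends a merged edge of weight $c$ to its constituents, with coefficients $\pm\sqrt{c_e/c}$. It is an isometry.

For 3, let $S$ average the values at $v$ and $v'$. Let $Y$ send the two values $g_1,g_2$ on a doubled edge to $(g_1+g_2)/\sqrt2$. Then (B.1) holds with $\|Y\|=1$. Duplicating the values of $x$ preserves its energy, which gives (B.2).

For 4, consider one star, with values $z_i$ at its outer ends, and define $S$ by

$$
x_v=\frac{y_v}{\sqrt{d_v}}+\sum_i\frac{c_i}{d_v}z_i .
$$

Set $g_i=\sqrt{c_i}(x_v-z_i)$, $s_i=\sqrt{c_i/d_v}$, and $(Eg)_{ij}=s_jg_i-s_ig_j$ for $i<j$. Then $s^Tg=y_v$, and $Eg$ is the weighted gradient of $z$ on the clique. Lagrange's identity gives $ss^T+E^TE=I$. Therefore

$$
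g=sy_v+E^T(Eg),\qquad\|g\|^2=y_v^2+\|Eg\|^2 .
$$

Take $Y=[\,s\;\;E^T\,]$ on each star and the identity on the other edges. Then $YY^T=I$, and both (B.1) and (B.2) hold.

In 2–4, $Y$ has polylog many nonzeros per row. The entries of $S$ and $Y$ are computed with relative error $O(\ell\delta)$. Rules (c) and (a) show that $Y$ is fast with polylog scale. ∎

The new weights in operations 2 and 4 are also computed with relative error $O(\ell\delta)$. We always pass to the computed weights at once, by operation 1. Rounding errors in the weights are thus absorbed in the step at which they occur.

To keep the networks sparse, we use three published results.

- *Expander decomposition* [20]. Given a simple unweighted graph with $m$ edges, a randomized algorithm with $m\log^{O(1)}m$ operations finds, with probability at least $1-1/m$, a vertex partition with two properties. At most $m/2$ edges join different parts, and each part induces a graph of conductance $\Omega(\log^{-3}m)$.
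- *Cheeger's inequality.* If a graph has conductance at least $\phi$, then the nonzero eigenvalues of its normalized Laplacian are at least $\phi^2/2$.
- *Sampling* [21, 22]. In a weighted graph on $n$ vertices, let $R_e$ be the effective resistance across $e$. Keep the edges independently, with probabilities $\pi_e\ge\min\{1,tc_eR_e\}$ and new weights $c_e/\pi_e$. Then $(1-\eta)L\preceq\tilde L\preceq(1+\eta)L$, except with probability $2ne^{-\eta^2t/3}$.

Given a set $F$ of non-ground vertices, call an edge *inner* if both ends lie in $F$, and *outer* otherwise. For $v\in F$, let $f_v$ and $o_v$ be the total weights of the inner and outer non-loop edges at $v$.

**Lemma B.3.** Let $G$ have floating-point weights and $n\le N$ non-ground vertices, and let $F$ be given. With failure probability at most $\eta/N$, four reductions produce a simple network on the same vertices with at most $n\Delta$ edges, where $\Delta=O(\ell^{14})$. Each $f_v$ and $o_v$ changes by a factor in $[1-2\eta,1+2\eta]$. The work is $N\operatorname{polylog}$.

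*Proof.* We treat the inner and outer subgraphs separately and approximate each of their Laplacians. The claim on $f_v$ and $o_v$ then follows, since these are diagonal entries of the two Laplacians.

*Step 1: weight classes.* An edge has class $i$ if $2^i\le c_e<2^{i+1}$. Let $q=\lceil3\ell\rceil+3$. In the subgraph under consideration, choose a representative of each component formed by the edges of class at least $i+q$. Move both ends of every class-$i$ edge to their representatives. Sorting and union–find do this for all classes.

In the outer subgraph, every component with more than one vertex contains a vertex outside $F$, and we choose such a representative. Thus inner edges remain inner, and outer edges remain outer.

Let $\nabla$ and $\bar\nabla$ be the gradients of the subgraph before and after the move. An end of a class-$i$ edge is joined to its representative by at most $n$ edges of weight at least $2^{i+q}$. The squared difference of their potentials is therefore at most $n2^{-i-q}\|\nabla x\|^2$. Summing over the edges gives

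$$
\|(\nabla-\bar\nabla)x\|^2\le2^\ell\cdot8n2^{-q}\|\nabla x\|^2\le\delta^2\|\nabla x\|^2 ,
$$

so the move is a perturbation.

Let $\nu_i$ be the number of components formed by the original edges of class at least $i$. The moved class-$i$ edges that are not loops touch at most $2(\nu_{i+q}-\nu_i)$ vertices. The sum of these numbers over $i$ is at most $2qn$.

Now merge and round. The class of a merged edge is within $O(\ell)$ of the class of its heaviest constituent. Hence the numbers of vertices touched by the new classes sum to $O(n\ell^2)$. Call the resulting network $G'$.

*Step 2: expanders.* Apply the expander decomposition to the disjoint union of the unweighted class graphs. Remove the edges inside the parts and repeat, at most $\ell+1$ times. This partitions the edges into pieces $P$, each within one class and of conductance at least $\phi=\Omega(\ell^{-3})$. The pieces have $O(n\ell^3)$ vertices in total.

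To control failures, run each decomposition on enough disjoint copies of its input to have at least $2(\ell+1)N/\eta$ edges, and keep the copy with the fewest cut edges. The total failure probability is then at most $\eta/(2N)$.

*Step 3: sampling.* For a piece $P$ of class $i$, let $k_v$ be its unweighted degrees and set $D_P=2^i\operatorname{diag}(k_v)$. Let $\nabla_P$ be its weighted gradient, without grounding. By Cheeger's inequality, the nonzero singular values of $\nabla_PD_P^{-1/2}$ are at least $\phi/\sqrt2$. Hence, within $P$,

$$
c_eR_e\le4\phi^{-2}(k_v^{-1}+k_w^{-1}),\qquad e=vw .
$$

Sample with these upper bounds and $t=C\ell\eta^{-2}$, rounding each $\pi_e$ up to a power of two. The expected number of retained edges is $O(t\phi^{-2}n\ell^3)=O(n\ell^{14})$.

For large $C$, the sampling theorem and the scalar Chernoff bound show that, except with probability $\eta/(2N)$, the number of retained edges is $O(n\ell^{14})$ and every sampled piece $\tilde P$ satisfies

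$$
(1-\eta)L_P\preceq L_{\tilde P}\preceq(1+\eta)L_P . \tag{B.3}
$$

Let $H$ be the union of the sampled pieces.

*Step 4: the transfer map.* Define

$$
\mathcal N=\bigoplus_P\nabla_PD_P^{-1/2},\qquad \tilde{\mathcal N}=\bigoplus_P\nabla_{\tilde P}D_P^{-1/2},\qquad Y=\mathcal N\tilde{\mathcal N}^+ .
$$

By (B.3), $\mathcal N$ and $\tilde{\mathcal N}$ have the same kernel, so $Y\tilde{\mathcal N}=\mathcal N$. Applying this identity to $(D_P^{1/2}x|_P)_P$ gives $Y\nabla_Hx=\nabla_{G'}x$. For every edge vector $g$, whether or not it is a gradient,

$$
\|Yg\|^2\le(1-\eta)^{-1}\|\tilde{\mathcal N}\tilde{\mathcal N}^+g\|^2\le(1+\eta)^2\|g\|^2 .
$$

This proves (B.1) with $S=I$, and (B.2) follows from (B.3).

Both $\mathcal N$ and $\tilde{\mathcal N}$ have two nonzeros per row and column norms at most two. The nonzero singular values of $\tilde{\mathcal N}$ are at least $\phi/2$. By rules (c), (e), and (a), $Y$ is fast with polylog scale.

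The four reductions are the move, the merging, the rounding, and the sampling. Together they change each of the two Laplacians by a factor in $[1-2\eta,1+2\eta]$. ∎

*Proof of Theorem 4.4.* First pass to the computed weights by a perturbation. We describe one level of the construction, which removes at least $n/64$ of the $n$ remaining non-ground vertices.

*Choice of $F$.* Apply Lemma B.3 with $F=\emptyset$. Select each non-ground vertex independently with probability $1/8$. Keep a selected vertex if the computed fraction of its incident weight that leads to selected vertices is at most $0.3$.

This test accepts every true fraction at most $1/4$ and none above $1/3$. By Markov's inequality, the resulting set $F$ has expected size at least $n/16$. Hence $|F|\ge n/32$ with probability at least $1/32$, and $O(\ell)$ trials find such a set except with probability $\eta/N$. For this set,

$$
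\theta:=\max_{v\in F}f_v/o_v\le1/2 .
$$

*Making $F$ independent.* Let $r=\lceil\log_2(8\ell)\rceil$. To *prune* $F$ means to remove from the set $F$ all vertices of degree greater than $128(r+1)\Delta$. In a network with at most $n\Delta$ edges, this removes at most $n/(64(r+1))$ vertices and does not increase $\theta$.

Repeat the following $r$ times: prune $F$, double it, eliminate the copies, and apply Lemma B.3. The copies form an independent set with polylog degrees, so the elimination is admissible and creates $n\operatorname{polylog}$ edges.

After doubling, $v\in F$ has weight $o_v/2$ to the original vertices outside $F$, and weight $f_v/2$ to the copies. Each copy sends at most a fraction $\theta$ of its weight to $F$. After elimination, the inner weight at $v$ is therefore at most $\theta f_v/2$, and the outer weight is at least $o_v/2$. Allowing for rounding and sparsification, one repetition replaces $\theta$ by at most $\frac32\theta^2$. After $r$ repetitions,

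$$
\theta\le(3/4)^{2^r}\le2^{-3\ell}.
$$

Prune once more, so that $|F|\ge n/64$. For $v\in F$, let $a(v)$ be the other end of its heaviest outer edge, whose weight is at least $2^{-\ell}o_v$. Move one end $v$ of each inner edge to $a(v)$. The squared change in the gradient of any potential $x$ is at most

$$
\sum_{v\in F}f_v\,(x_v-x_{a(v)})^2\le\theta\,2^\ell\|\nabla x\|^2\le\delta^2\|\nabla x\|^2 .
$$

Thus the move is a perturbation. It makes $F$ independent without increasing any degree in $F$. Eliminate $F$, which completes the level.

*Composition.* After $O(\ell)$ levels, only the ground remains, and we delete its loops. Each level uses $O(\log\ell)$ reductions. Their total number $s$ is therefore bounded by some $s_0=O(\ell^2)$ that does not depend on $\eta$. The work is $N\operatorname{polylog}$, and the total failure probability is at most $2s_0\eta/N<1/N$.

Let $(S_j,Y_j)$, $1\le j\le s$, be the reductions. With identity blocks of the appropriate sizes, set

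$$
S=S_1(I\oplus S_2)\cdots(I\oplus S_s),\qquad Z=Y_1(I\oplus Y_2)\cdots(I\oplus Y_s).
$$

Property 2 holds by construction. By (B.1), $\nabla_GS=Z$ and $\|Z\|^2\le(1+\eta)^{2s}\le2$, which gives $SS^T\preceq2L^{-1}$.

By (B.2), every $x$ equals $Sy$ for some $y$ with $\|y\|^2\le2\|x\|_L^2$. Hence $b^Tx\le\sqrt2\,\|S^Tb\|\,\|x\|_L$ for all $b$ and $x$. This gives $L^{-1}\preceq2SS^T$ and proves property 1.

Finally, each matrix $(I\oplus Y_j)/(1+3\eta)$ is fast with polylog scale and has norm at most $1-\eta$. By rule (f), it is fast with scale one. Thus $Z$ is fast with scale $(1+3\eta)^s\le2$, which proves property 3. ∎
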